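# A ballot theorem for hierarchical processes with a Dirichlet root

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a hierarchical process every population is absolutely continuous with respect to the random measure at the root. We ask for the distribution of the resulting likelihood ratio, and find it when the root is a Dirichlet process with non-atomic base measure and total mass $c_0$. The lower levels may be arbitrary homogeneous normalized completely random measures or Pitman–Yor processes. The main result is an invariance property. If a fixed multiple of a population is subtracted from the root, the normalized positive part is again the same Dirichlet process, and it is independent of the negative part. The reciprocal of the largest likelihood ratio is $\mathrm{Beta}(1,c_0)$, whatever the lower levels are. Among discrete species sampling roots with infinitely many atoms, only mixtures of Dirichlet processes make this law free of the lower-level weights. For a Dirichlet root we also obtain the joint law of the species ranked by likelihood ratio, and the exact law of the total variation distance between a population and the root. Under a second moment condition, the rescaled squared distance between two populations of diverging concentration has a $\chi^2_{2c_0}$ limit. For hierarchical Pitman–Yor processes, the likelihood ratio is bounded if and only if the two discounts sum to less than one.

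*Keywords:* Ballot theorem, Bayesian Nonparametrics, Dirichlet process, Hierarchical processes, Likelihood ratio, Total variation distance.

*AMS Classification:* 60G57; 60G09; 62E15; 62F15.

## 1 Introduction

Hierarchical priors describe related populations $\tilde p_1,\dots,\tilde p_d$ as random perturbations of a common discrete root $\tilde p_0$. The hierarchical Dirichlet process of [18] is the basic example. Camerlenghi, Lijoi, Orbanz and Prünster [4] developed the distribution theory of the class in which each level is a normalized random measure. They quantify the size of the perturbation by the correlation between $\tilde p_i(A)$ and $\tilde p_j(A)$ for a fixed set $A$. This remains the standard summary [11], and the kernel correlation of [6] coincides with it a priori for these models. Nonlinear information is available mainly in asymptotic form. See [8] for large deviations and [9] for Gaussian limits of power sums.

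The construction in [4] has a feature with no counterpart at a single level. A normalized random measure is singular with respect to a non-atomic base measure, but $\tilde p_i$ has a *density* with respect to $\tilde p_0$. This density tells by what factor each species is over- or under-represented in population $i$. It also determines the sets on which $\tilde p_i$ and $\tilde p_0$ differ most, which are random and cannot be detected by fixing $A$ in advance. What is the distribution of this density, and how does it depend on the lower level? We are not aware of earlier work on this question.

For a Dirichlet root the answer is explicit, and part of it does not depend on the lower level at all. We show that
$$
\mathbb P\big[\tilde p_i(A)\le r\,\tilde p_0(A)\ \text{ for all }A\big]=\Big(1-\frac1r\Big)^{c_0},\qquad r\ge1, \tag{1}
$$
for every lower-level Lévy intensity. The same formula holds for an average of populations, for the empirical measure of a partially exchangeable sample, and for a node at any depth of a longer hierarchy. It comes from an invariance of the Dirichlet process under subtraction, which also yields the law of the total variation distance.

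### 1.1 Ballot theorems

The closest earlier results belong to fluctuation theory and correspond to $c_0=1$. Let $F$ be a pure-jump random distribution function on $[0,1]$ with exchangeable increments. The ballot theorem of Daniels [7] and Takács [17] states that $F(u)\le ru$ for all $u$ with probability $1-1/r$. Moreover, the faces of a concave majorant can be generated by uniform stick-breaking. See [1, 16] for random walks and Lévy processes, and [2] for exchangeable increments. Uniform stick-breaking also generates the Dirichlet weights with $c_0=1$, so in that case species can be read as faces. Formula (1) then becomes the classical ballot theorem, and total variation becomes the one-sided Kolmogorov–Smirnov statistic, whose law is in [3, 17].

This reading is confined to $c_0=1$, since the face lengths always have that Poisson–Dirichlet parameter. Our proofs use no paths and cover every $c_0>0$. Remark 1 describes a second antecedent, for unnormalized measures.

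### 1.2 Outline

Section 2 fixes the notation. Section 3 contains the invariance property and the law of the ranked likelihood ratios. Total variation distances are studied in Section 4, and a posterior version of (1) is given in Section 5. Section 6 considers other roots, for which we prove a characterization, a bound and a finiteness criterion, but no exact law. All proofs are in the appendix.

## 2 Descendants of a discrete root

Let $\mathbb X$ be a Polish space and $P_0$ a non-atomic probability measure on it. We write $\mathscr D(c_0P_0)$ for the law of the Dirichlet process [10]. As in [4], $\mathrm{NRMI}(\rho,c,P)$ is the law of $\sum_tJ_t\delta_{Z_t}/\sum_tJ_t$. Here the $J_t$ form a Poisson process with intensity $c\rho(s)\mathrm ds$, the $Z_t$ are independently drawn from $P$, $\int\rho(s)\mathrm ds=\infty$ and $\int\min(1,s)\rho(s)\mathrm ds<\infty$. The Pitman–Yor process $\mathrm{PY}(\sigma,\theta;P)$, with $0<\sigma<1$ and $\theta\ge0$, results from taking $\rho(s)\propto s^{-1-\sigma}$ and tilting the law of the jumps by $(\sum_tJ_t)^{-\theta}$.

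One feature of these lower levels suffices for most of what follows.

**Definition 1.** Let $\tilde p_0$ be a discrete random probability measure and let $Z_t\,|\,\tilde p_0\overset{\text{iid}}\sim\tilde p_0$. A *descendant* of $\tilde p_0$ is a random probability measure
$$
\tilde p=\sum_{t\ge1}y_t\,\delta_{Z_t},
$$
where the weights $\boldsymbol y=(y_t)_{t\ge1}$ are non-negative, sum to one and are independent of $(\tilde p_0,(Z_t)_{t\ge1})$.

In the language of the Chinese restaurant franchise, $y_t$ is the weight of a table and $Z_t$ is its dish. Each population of a hierarchical NRMI or Pitman–Yor process is a descendant of the root. So is a fixed convex combination of conditionally independent descendants, by concatenation of the tables. A descendant of $\tilde p$ with weights $\boldsymbol y'$ is also a descendant of $\tilde p_0$. Indeed, it can be written as $\sum_uy'_u\delta_{Z_{I_u}}$, with the $I_u$ drawn independently from $\boldsymbol y$, and one collects the terms with equal $I_u$. This covers deeper hierarchies and the empirical measures of the samples, separate or pooled.

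On the atoms of $\tilde p_0$ define the likelihood ratio and its supremum,
$$
R(x)=\frac{\tilde p(\{x\})}{\tilde p_0(\{x\})},\qquad M=\sup_xR(x).
$$
Thus $1/M$ is the largest $v$ such that $\tilde p_0\ge v\tilde p$. The lower level will enter our formulas only through
$$
F(u)=\sum_{t\ge1}y_t\,\mathbb 1\{U_t\le u\},\qquad 0\le u\le1,
$$
where the $U_t$ are i.i.d. uniform and independent of $\boldsymbol y$. For an NRMI, $F$ is the distribution function of the same NRMI with uniform base measure.

The Jordan decomposition of a signed measure is written $\eta=\eta^+-\eta^-$, and $\langle\mu\rangle=\mu/\mu(\mathbb X)$ denotes normalization. For a vector $\boldsymbol a$ with non-negative entries, $|\boldsymbol a|$ is their sum.

## 3 Distribution of the likelihood ratio

Our main result describes what is left of a Dirichlet process once a descendant has been subtracted from it.

**Theorem 1.** *Let $\tilde p_0\sim\mathscr D(c_0P_0)$, let $\tilde p$ be a descendant of $\tilde p_0$, and fix $v>0$. Then $(\tilde p_0-v\tilde p)^+\ne0$ almost surely,*
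$$
\big\langle(\tilde p_0-v\tilde p)^+\big\rangle\sim\mathscr D(c_0P_0), \tag{2}
$$
*and this random measure is independent of the pair $\big(\boldsymbol y,(\tilde p_0-v\tilde p)^-\big)$. Moreover,*
$$
\mathbb P[\tilde p_0\ge v\tilde p\mid\boldsymbol y]=(1-v)_+^{c_0}. \tag{3}
$$
*Hence $1/M\sim\mathrm{Beta}(1,c_0)$, independently of $\boldsymbol y$.*

For an NRMI lower level, the subtraction changes every atom of $\tilde p_0$ and may delete some of them. By (2), these changes leave no trace in the law of the normalized remainder.

**Remark 1.** Suppose that neither level is normalized, as in the hierarchical completely random vectors of [5], and that the root is a gamma process. The positive differences between the masses at the two levels then form a Poisson process, and Kendall's first-passage identity [13] shows that its intensity is again of gamma type. Theorem 1 is an analogue for normalized measures that holds conditionally on arbitrary table weights.

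Formula (3) also gives access to all the other ratios. For positive $\boldsymbol a=(a_1,\dots,a_k)$ with $|\boldsymbol a|<1$, let $\Lambda_{\boldsymbol a}$ be the joint law of the increments of $F$ over disjoint intervals of lengths $a_1,\dots,a_k$.

**Theorem 2.** *In the setting of Theorem 1, almost surely the positive values of $R$ are distinct, and only finitely many exceed any $r>0$. List the atoms with $R>0$ as $x_{(1)},x_{(2)},\dots$ in decreasing order of $R$, and put $\tilde a_j=\tilde p_0(\{x_{(j)}\})$ and $\tilde b_j=\tilde p(\{x_{(j)}\})$. On the event that there are at least $k$ such atoms, the distribution of $(\tilde a_j,\tilde b_j)_{j\le k}$ is*
$$
\frac{c_0^k\,(1-|\boldsymbol a|)^{c_0-1}}{a_1\cdots a_k}\left(1-\frac{a_k\,(1-|\boldsymbol b|)}{b_k\,(1-|\boldsymbol a|)}\right)_+^{c_0}\Lambda_{\boldsymbol a}(\mathrm d\boldsymbol b)\,\mathrm d\boldsymbol a, \tag{4}
$$
*restricted to $b_1/a_1>\dots>b_k/a_k>0$.*

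If there are infinitely many tables, every atom has $R>0$. In that case (4) determines the joint law of the masses of all species in the root and in the population.

**Example 1.** For the hierarchical Dirichlet process, $\tilde p_i\,|\,\tilde p_0\sim\mathscr D(c\tilde p_0)$ and $\Lambda_{\boldsymbol a}$ is the Dirichlet distribution with parameters $(ca_1,\dots,ca_k,c(1-|\boldsymbol a|))$. So (4) is a density in closed form. The correlation in [4, Example 1] is $(c+1)/(c+1+c_0)$, which tends to one as $c\to\infty$, while the law of $M$ stays fixed. When $c_0=1$, for instance, the probability that some species is over ten times as frequent in population $i$ as in the root is $1/10$ for every $c$.

## 4 Distribution of the total variation distance

### 4.1 A population and the root

For $v>0$ put
$$
D_v=\sup_A\{\tilde p_0(A)-v\tilde p(A)\}=(\tilde p_0-v\tilde p)^+(\mathbb X),
$$
so that $D_1=d_{\rm TV}(\tilde p_0,\tilde p)$. This is a sum of infinitely many dependent terms. Nevertheless, its law is determined by the one-dimensional marginals of $F$.

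**Theorem 3.** *In the setting of Theorem 1, for all $s>0$,*
$$
\mathbb E\,D_v^s=\frac{\Gamma(c_0+s)}{\Gamma(c_0)\Gamma(s)}\int_0^1\mathbb E\big[(u-vF(u))_+^s\big]\,\frac{(1-u)^{c_0-1}}{u}\,\mathrm du. \tag{5}
$$
*If $F(u)$ has a density $g_u$ for each $u\in(0,1)$, then for almost every $z\in(0,1)$,*
$$
H(z):=\mathbb E\Big[\Big(1-\frac z{D_1}\Big)^{c_0-1};\,D_1>z\Big]=z\int_z^1g_u(u-z)\,\frac{(1-u)^{c_0-1}}u\,\mathrm du. \tag{6}
$$

Since $D_v\le1$, its moments identify its law. For integer $c_0$ one can invert (6) by differentiation: the law of $D_1$ on $(0,1)$ is $(-1)^{c_0}z^{c_0-1}H^{(c_0)}(z)/(c_0-1)!$, in the sense of distributions.

**Example 2.** For the hierarchical Dirichlet process, $g_u$ is the $\mathrm{Beta}(cu,c(1-u))$ density. For a $1/2$-stable lower level, $F(u)/(1-F(u))$ is $u^2/(1-u)^2$ times a squared Cauchy variable, and (6) becomes
$$
H(z)=\frac z\pi\int_0^{1-z}\frac{(1-z-b)^{c_0}}{\sqrt{b(1-b)}\,\{z^2+b(1-b)\}}\,\mathrm db .
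$$

**Example 3.** Let $\tilde p$ be the empirical measure of $N$ draws from $\tilde p_0$. Then $NF(u)$ is binomial, and identity (13) in the proof of Theorem 3 gives, for almost every $z$,
$$
H(z)=z\sum_{0\le j<N(1-z)}\binom Nj\Big(z+\frac jN\Big)^{j-1}\Big(1-z-\frac jN\Big)^{N-j+c_0-1}.
$$
At $c_0=1$ this is the Birnbaum–Tingey formula [3].

### 4.2 Two populations

Let $\tilde p_1,\tilde p_2$ be conditionally i.i.d. copies of $\tilde p$. Jensen's inequality, given $(\tilde p_0,\tilde p_1)$, and the triangle inequality show that for $s\ge1$
$$
\mathbb ED_1^s\le\mathbb E\,d_{\rm TV}(\tilde p_1,\tilde p_2)^s\le2^s\,\mathbb ED_1^s .
$$
We do not obtain the exact law of $d_{\rm TV}(\tilde p_1,\tilde p_2)$. Theorem 1 does, however, identify its limit when all tables are small.

**Theorem 4.** *Let $\tilde p_0\sim\mathscr D(c_0P_0)$ and $\nu_m=\sum_tw_{m,t}(\delta_{Z_t}-\tilde p_0)$. Suppose that the weights are real, absolutely summable and independent of $(\tilde p_0,(Z_t))$, and that $\sum_tw_{m,t}^2\to1$ and $\max_t|w_{m,t}|\to0$ in probability. Then*
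$$
\big(4\,\nu_m^+(\mathbb X)^2,\ \langle\nu_m^+\rangle,\ \langle\nu_m^-\rangle\big)\ \xrightarrow{\ \rm d\ }\ \big(\chi^2_{2c_0},\ \tilde q,\ \tilde q'\big),
$$
*where the three limits are independent and $\tilde q,\tilde q'\sim\mathscr D(c_0P_0)$.*

This is a normalized counterpart of the representation of the variance gamma process as a difference of two gamma processes [15]. For hierarchical NRMIs it takes the following form.

**Theorem 5.** *Let $\tilde p_0\sim\mathscr D(c_0P_0)$ and $\tilde p_1,\tilde p_2\,|\,\tilde p_0\overset{\text{iid}}\sim\mathrm{NRMI}(\rho,c,\tilde p_0)$. Fix $c_0$ and $\rho$, assume $\int s^2\rho(s)\mathrm ds<\infty$, and put $\kappa=\int s^2\rho(s)\mathrm ds/(\int s\rho(s)\mathrm ds)^2$. Let $\hat p_i$ be the empirical measure of a sample of size $N_i$ from $\tilde p_i$. As $c,N_1,N_2\to\infty$, at arbitrary relative rates,*
$$
\frac{2c}{\kappa}\,d_{\rm TV}(\tilde p_1,\tilde p_2)^2\xrightarrow{\ \rm d\ }\chi^2_{2c_0},
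\qquad
\frac{4\,d_{\rm TV}(\hat p_1,\hat p_2)^2}{N_1^{-1}+N_2^{-1}+2\kappa/c}\xrightarrow{\ \rm d\ }\chi^2_{2c_0}.
$$

Thus infinitely many species contribute $2c_0$ degrees of freedom. For the hierarchical Dirichlet process $\kappa=1$, and the correlation $\varrho$ of Example 1 acquires a metric meaning: $d_{\rm TV}(\tilde p_1,\tilde p_2)^2/(1-\varrho)$ converges in law to a gamma variable with shape $c_0$ and mean one.

## 5 Posterior characterization

The supremum $M$ cannot be read from a truncated trajectory, such as those generated in [4, Section 6.2], because it may be attained at an arbitrarily rare species. With a Dirichlet root no truncation is needed.

Let $\boldsymbol X$ consist of finite samples from $\tilde p_1,\dots,\tilde p_d$, with distinct values $X_1^*,\dots,X_k^*$. Let $\mathbb X^\circ=\mathbb X\setminus\{X_1^*,\dots,X_k^*\}$, and let $\tilde p_i^\circ$ be the normalized restriction of $\tilde p_i$ to $\mathbb X^\circ$. Denote by $\mathscr G$ the $\sigma$-field generated by $\boldsymbol X$ and the masses $\tilde p_i(\{X_j^*\})$, for $0\le i\le d$ and $1\le j\le k$.

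**Theorem 6.** *Suppose that $\tilde p_0\sim\mathscr D(c_0P_0)$ and that $\tilde p_1,\dots,\tilde p_d$ are conditionally independent NRMIs or Pitman–Yor processes with base measure $\tilde p_0$. Given $\mathscr G$, one has $\tilde p_0^\circ\sim\mathscr D(c_0P_0)$, and each $\tilde p_i^\circ$ is a descendant of $\tilde p_0^\circ$. In particular, the largest likelihood ratio of population $i$ is*
$$
M_i=\max\left\{\max_{j\le k}\frac{\tilde p_i(\{X_j^*\})}{\tilde p_0(\{X_j^*\})},\ \frac{\tilde p_i(\mathbb X^\circ)}{W_i\,\tilde p_0(\mathbb X^\circ)}\right\},
$$
*where $W_i\sim\mathrm{Beta}(1,c_0)$ is independent of $\mathscr G$.*

## 6 Other roots

Consider a discrete species sampling root $\tilde p_0=\sum_j\beta_j\delta_{x_j}$, where the $x_j$ are i.i.d. from $P_0$ and independent of the weights. Within this class the ballot theorem characterizes the Dirichlet process, up to mixing over the total mass.

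**Theorem 7.** *Suppose that almost surely $\sum_j\beta_j=1$ and infinitely many $\beta_j$ are positive. The following are equivalent.*

(i) *The law of $M$ is the same for all deterministic $\boldsymbol y$ with finitely many non-zero entries.*

(ii) *The law of $\tilde p_0$ is a mixture of the laws $\mathscr D(c_0P_0)$ over $c_0\in(0,\infty)$.*

*If $\tilde p_0$ is an NRMI, these conditions hold if and only if it is a Dirichlet process.*

For the other common roots the identity becomes an inequality, and a single table is the extreme case. For an NRMI root with Lévy density $\rho_0$, put $h(s)=s\rho_0(s)$. This function is log-convex and non-increasing for gamma, stable and generalized gamma roots.

**Theorem 8.** *Let $\tilde p_0$ be an $\mathrm{NRMI}(\rho_0,c_0,P_0)$ with $h$ positive and log-convex, or a $\mathrm{PY}(\sigma_0,\theta_0;P_0)$ process. For every descendant and every $v>0$,*
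$$
\mathbb P[\tilde p_0\ge v\tilde p]\le\mathbb P[\tilde p_0(\{Z_1\})\ge v].
$$
*In particular, for the Pitman–Yor root, $1/M$ is stochastically dominated by $\mathrm{Beta}(1-\sigma_0,\theta_0+\sigma_0)$.*

At the other extreme $M$ may be infinite. Write $\bar\rho(s)=\int_s^\infty\rho(u)\mathrm du$.

**Theorem 9.** *Let $\tilde p_0\sim\mathrm{NRMI}(\rho_0,c_0,P_0)$ with $h$ non-increasing, and let $\tilde p\,|\,\tilde p_0\sim\mathrm{NRMI}(\rho,c,\tilde p_0)$. If*
$$
I=\int_0^1h(s)\,\bar\rho(s)\,\mathrm ds<\infty,
$$
*then $M<\infty$ almost surely. Otherwise $M=\infty$ almost surely. For the hierarchical Pitman–Yor process with discounts $\sigma_0,\sigma\in(0,1)$, $M$ is almost surely finite if $\sigma+\sigma_0<1$ and almost surely infinite if $\sigma+\sigma_0\ge1$.*

By [4, Theorem 8], the growth of the number of clusters is governed by the product of the discounts. Boundedness of the likelihood ratio is governed by their sum.

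## A Proofs

We use two standard facts about $\tilde p_0\sim\mathscr D(c_0P_0)$. By conjugacy [10], if $Z\,|\,\tilde p_0\sim\tilde p_0$, then
$$
\tilde p_0=W\delta_Z+(1-W)\tilde p', \tag{7}
$$
where $Z\sim P_0$, $W\sim\mathrm{Beta}(1,c_0)$ and $\tilde p'\sim\mathscr D(c_0P_0)$ are independent. Almost surely $Z$ is not an atom of $\tilde p'$.

Dividing by $W$ to remove the size bias and iterating, one obtains, for measurable $\phi\ge0$,
$$
\mathbb E\sum_{\boldsymbol x}\phi\big((\tilde p_0(\{x_j\}))_{j\le k},\,\tilde p_0^{\boldsymbol x}\big)
=\int_{|\boldsymbol a|<1}\mathbb E\,\phi(\boldsymbol a,\tilde p')\,\frac{c_0^k(1-|\boldsymbol a|)^{c_0-1}}{a_1\cdots a_k}\,\mathrm d\boldsymbol a. \tag{8}
$$
The sum is over ordered $k$-tuples of distinct atoms, and $\tilde p_0^{\boldsymbol x}$ is $\tilde p_0$ renormalized after their deletion.

### A.1 Proof of Theorem 1

For a deterministic summable sequence $\boldsymbol w$ of non-negative numbers, finite or infinite, put $\eta_{\boldsymbol w}=\tilde p_0-\sum_tw_t\delta_{Z_t}$. The argument rests on a recursion that reduces the number of tables.

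**Lemma 1.** *Let $\tilde p_0$ be any discrete random probability measure and $\boldsymbol w=(w_1,\dots,w_n)$, with $n\ge2$. Let $\boldsymbol w'=(w_1,\dots,w_{n-1})$, and let $\boldsymbol w^t$ be $\boldsymbol w'$ with $w_n$ added to its $t$-th entry. For bounded measurable $G$,*
$$
\mathbb E\,G(\eta_{\boldsymbol w})=\mathbb E\int G(\eta_{\boldsymbol w'}-w_n\delta_x)\,\eta_{\boldsymbol w'}(\mathrm dx)+\sum_{t<n}w_t\,\mathbb E\,G(\eta_{\boldsymbol w^t}). \tag{9}
$$

*Proof.* Given $(\tilde p_0,Z_1,\dots,Z_{n-1})$, the law of $Z_n$ is $\tilde p_0=\eta_{\boldsymbol w'}+\sum_{t<n}w_t\delta_{Z_t}$. Integrate against each summand separately. The first one is a signed measure. □

*Step 1: invariance for finitely many tables.* For finite $\boldsymbol w$ one has $\eta_{\boldsymbol w}^+\ne0$, because $\tilde p_0$ has infinitely many atoms. Consider the functions
$$
G(\eta)=f(\langle\eta^+\rangle)\,g(\eta^-),
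$$
where $f,g$ are bounded and measurable and $f$ has mean zero under $\mathscr D(c_0P_0)$. We show by induction on $n$ that $\mathbb EG(\eta_{\boldsymbol w})=0$ for all such $G$ and all $\boldsymbol w\in[0,\infty)^n$. This is equivalent to saying that $\langle\eta_{\boldsymbol w}^+\rangle\sim\mathscr D(c_0P_0)$, independently of $\eta^-_{\boldsymbol w}$.

For $n=1$ use (7). On $\{W\le w_1\}$ we have $\langle\eta^+\rangle=\tilde p'$ and $\eta^-=(w_1-W)\delta_Z$, so this event contributes zero. On $\{W>w_1\}$ we have $\eta^-=0$ and
$$
\langle\eta^+\rangle=W'\delta_Z+(1-W')\tilde p',\qquad W'=\frac{W-w_1}{1-w_1}.
$$
Given $W>w_1$, the variable $W'$ is again $\mathrm{Beta}(1,c_0)$. By (7), this event also contributes zero.

Now let $n\ge2$ and apply (9). The last sum vanishes by the induction hypothesis. Write $\eta=\eta_{\boldsymbol w'}$ and $\eta^+=m\tilde q$. The mass $m=1-|\boldsymbol w'|+\eta^-(\mathbb X)$ is a function of $\eta^-$, and by induction $\tilde q\sim\mathscr D(c_0P_0)$ is independent of $\eta^-$. We treat the integrals against $\eta^-$ and $\eta^+$ in turn.

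If $x$ is an atom of $\eta^-$, subtracting $w_n\delta_x$ leaves the positive part unchanged. The integral against $\eta^-$ is therefore
$$
f(\tilde q)\int g(\eta^-+w_n\delta_x)\,\eta^-(\mathrm dx),
$$
which has mean zero.

If $x$ is an atom of $\eta^+$, put $\zeta_x=\tilde q-(w_n/m)\delta_x$. This signed measure is singular with respect to $\eta^-$, so the integral against $\eta^+$ is
$$
m\int f(\langle\zeta_x^+\rangle)\,g(\eta^-+m\zeta_x^-)\,\tilde q(\mathrm dx).
$$
Given $\eta^-$, its mean is zero by the case $n=1$, applied to $\tilde q$ with weight $w_n/m$. This completes the induction.

*Step 2: the ballot probability.* We claim that
$$
\mathbb P[\eta_{\boldsymbol w}\ge0]=(1-|\boldsymbol w|)_+^{c_0}. \tag{10}
$$
Let $\boldsymbol w$ be finite. If $|\boldsymbol w|\ge1$, then $\eta_{\boldsymbol w}(\mathbb X)\le0$ while $\eta_{\boldsymbol w}^+\ne0$, so both sides vanish. Suppose $|\boldsymbol w|<1$. The case $n=1$ follows from (7).

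For $n\ge2$ put $s=|\boldsymbol w'|$ and take $G=\mathbb 1\{\eta\ge0\}$ in (9). Only the event $\{\eta_{\boldsymbol w'}\ge0\}$ contributes to the first term. By induction it has probability $(1-s)^{c_0}$. By Step 1, conditionally on it, $\eta_{\boldsymbol w'}=(1-s)\tilde q$ with $\tilde q\sim\mathscr D(c_0P_0)$. Hence
$$
\mathbb P[\eta_{\boldsymbol w}\ge0]=(1-s)^{c_0+1}\Big(1-\frac{w_n}{1-s}\Big)^{c_0}+s\,(1-|\boldsymbol w|)^{c_0}=(1-|\boldsymbol w|)^{c_0}.
$$
For infinite $\boldsymbol w$, the event $\{\eta_{\boldsymbol w}\ge0\}$ is the decreasing intersection of the events for the truncations of $\boldsymbol w$. So (10) holds in general.

*Step 3: passage to the limit.* Condition on $\boldsymbol y$ and put $\boldsymbol w=v\boldsymbol y$. Let $x_j$ be the atom of $\tilde p_0$ with the $j$-th largest mass $\beta_j$. A union bound over the first $n$ tables and Markov's inequality for the others give, for all $j$ and $n$,
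$$
\mathbb P[\eta_{\boldsymbol w}^+=0\mid\tilde p_0]\le\mathbb P[v\tilde p(\{x_j\})\ge\beta_j\mid\tilde p_0]\le n\beta_j+\sum_{t>n}w_t. \tag{11}
$$
Letting $j\to\infty$ and then $n\to\infty$ shows that $\eta_{\boldsymbol w}^+\neq0$ almost surely. The measures $\eta_{(w_1,\dots,w_n)}$ converge to $\eta_{\boldsymbol w}$ in total variation, and so do their negative parts and their normalized positive parts. The conclusion of Step 1 therefore passes to the limit. Neither the Dirichlet law nor (10) depends on $\boldsymbol y$, and the theorem follows. □

### A.2 Proof of Theorem 2

Given $\boldsymbol y$, formula (10) shows that $\sum_{t>n}y_t\delta_{Z_t}\le r\tilde p_0$ with probability tending to one as $n\to\infty$. On this event at most $n$ atoms have $R>r$. This proves the finiteness assertion.

Call a $k$-tuple of distinct atoms *leading* if $R(x_1)\ge\dots\ge R(x_k)>0$ and every other atom has ratio at most $R(x_k)$. We compute the mean measure of the leading tuples from (8).

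Let the selected atoms have masses $\boldsymbol a$, and let $\tilde p'$ be the normalized remainder of the root. The tables choose independently. Each selects $x_j$ with probability $a_j$, and otherwise draws its dish from $\tilde p'$. Their allocation to these $k+1$ classes is independent of $\tilde p'$, and $\boldsymbol b=(\tilde p(\{x_j\}))_{j\le k}$ has law $\Lambda_{\boldsymbol a}$. Given $\boldsymbol y$ and the allocation, the tables in the last class have total weight $1-|\boldsymbol b|$ and dishes that are i.i.d. from $\tilde p'\sim\mathscr D(c_0P_0)$. By (10), the supremum $M'$ of the remaining ratios has conditional distribution function
$$
r\mapsto\Big(1-\frac{1-|\boldsymbol b|}{r(1-|\boldsymbol a|)}\Big)_+^{c_0},\qquad r>0. \tag{12}
$$

This function is continuous, so the expected number of leading tuples with $M'=b_k/a_k$ is zero. As $k$ is arbitrary, there are almost surely no ties among the positive ratios. There is then exactly one leading $k$-tuple if at least $k$ ratios are positive, and none otherwise. Setting $r=b_k/a_k$ in (12) and using (8) gives (4). □

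### A.3 Proof of Theorem 3

Let $\eta=\tilde p_0-v\tilde p$, and let $\phi\ge0$ be measurable with $\phi(0)=0$. We compute $\mathbb E\sum_x\phi(\eta^+(\{x\}))$ in two ways. By Theorem 1, $\eta^+=D_v\tilde q$, where $\tilde q\sim\mathscr D(c_0P_0)$ is independent of $D_v=1-v+\eta^-(\mathbb X)$. On the other hand, given $\tilde p_0$, an atom of mass $u$ receives from $\tilde p$ a mass distributed as $F(u)$. Applying (8) with $k=1$, first to $\tilde q$ and then to $\tilde p_0$, we find
$$
\int_0^1\mathbb E\,\phi(uD_v)\,\frac{(1-u)^{c_0-1}}u\,\mathrm du
=\int_0^1\mathbb E\,\phi\big((u-vF(u))_+\big)\,\frac{(1-u)^{c_0-1}}u\,\mathrm du. \tag{13}
$$
The choice $\phi(z)=z^s$ gives (5). For $v=1$, the substitution $z=uD_1$ turns the left side into $\int_0^1\phi(z)H(z)z^{-1}\mathrm dz$. On the right side, $u-F(u)$ has density $z\mapsto g_u(u-z)$. Since $\phi$ is arbitrary, (6) follows. □

### A.4 Proof of Theorem 4

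By conditioning on the weights, it suffices to treat deterministic ones. Write $\tilde p_0=\sum_j\beta_j\delta_{x_j}$. By (8), $\sum_j\sqrt{\beta_j}$ has finite mean.

Given $\tilde p_0$, the Lindeberg theorem shows that the finite-dimensional distributions of $(\nu_m(\{x_j\}))_{j\ge1}$ converge to those of a centered Gaussian sequence $(\mathbb G_j)$ with covariances $\beta_j\mathbb 1\{j=l\}-\beta_j\beta_l$. Moreover,
$$
\mathbb E\Big[\sum_{j>J}|\nu_m(\{x_j\})|\ \Big|\ \tilde p_0\Big]\le\Big(\sum_tw_{m,t}^2\Big)^{1/2}\sum_{j>J}\sqrt{\beta_j},
$$
and the analogous bound holds for $(\mathbb G_j)$. Convergence in law therefore holds in $\ell^1$. The signed measure $\mathbb G=\sum_j\mathbb G_j\delta_{x_j}$ is non-zero and has total mass zero, so $\Delta:=\mathbb G^+(\mathbb X)=\mathbb G^-(\mathbb X)>0$. By continuous mapping, and then integration over $\tilde p_0$,
$$
\big(\nu_m^+(\mathbb X),\langle\nu_m^+\rangle,\langle\nu_m^-\rangle\big)\xrightarrow{\ \rm d\ }\big(\Delta,\langle\mathbb G^+\rangle,\langle\mathbb G^-\rangle\big).
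$$

The limit does not depend on the weights. To identify it, take $w_{m,t}=m^{-1/2}\mathbb 1\{t\le m\}$. Then $\nu_m=\sqrt m(\tilde p-\tilde p_0)$, where $\tilde p$ is an empirical measure. By Theorem 1, $\langle\nu_m^-\rangle\sim\mathscr D(c_0P_0)$ is independent of $\nu_m^+$. Hence $\langle\mathbb G^-\rangle\sim\mathscr D(c_0P_0)$ is independent of $(\Delta,\langle\mathbb G^+\rangle)$. Since $\mathbb G\overset{\rm d}=-\mathbb G$, the same holds with the signs exchanged. The three components are therefore independent.

Finally, compute $\mathbb E\sum_j(\mathbb G_j)_+^s$ in two ways by (8). With $\mathcal N$ standard normal and $\mathrm B$ the beta function,
$$
\mathbb E\Delta^s\ \mathrm B(s,c_0)=\mathbb E\mathcal N_+^s\ \mathrm B\Big(\frac s2,\,c_0+\frac s2\Big),
\qquad
\mathbb E\mathcal N_+^s=\frac{2^{s/2}\,\Gamma((s+1)/2)}{2\sqrt\pi}.
$$
The duplication formula yields $\mathbb E(2\Delta)^s=2^{s/2}\Gamma(c_0+s/2)/\Gamma(c_0)$ for all $s>0$. Thus $4\Delta^2\sim\chi^2_{2c_0}$. □

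### A.5 Proof of Theorem 5

Let $J_t$ be the jumps of one population and $y_t$ their normalized values. The law of large numbers gives $c^{-1}\sum_tJ_t^l\to\int s^l\rho(s)\mathrm ds$ in probability, for $l=1,2$. Also
$$
\mathbb P\big[\max_tJ_t>\varepsilon\sqrt c\,\big]\le c\,\bar\rho(\varepsilon\sqrt c)\to0 .
$$
Writing $s_l=\sum_ty_t^l$, we get $cs_2\to\kappa$ and $\sqrt c\max_ty_t\to0$ in probability. Now apply Theorem 4 to the tables of the two populations, taken with opposite signs and multiplied by $\sqrt{c/(2\kappa)}$. The centering terms cancel and $\nu=\sqrt{c/(2\kappa)}\,(\tilde p_1-\tilde p_2)$. This proves the first limit.

For the second, let $\hat y_t$ be the proportion of a sample of size $N$ seated at table $t$. Then $\sum_t\hat y_t^l$ is the proportion of ordered $l$-tuples of customers, with repetitions, who share a table. Given $\boldsymbol y$,
$$
\mathbb E\sum_t\hat y_t^2=\frac1N+\Big(1-\frac1N\Big)s_2,\qquad
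\mathrm{Var}\sum_t\hat y_t^2\le\frac{2s_2}{N^2}+\frac{4s_3}N,\qquad
\mathbb E\sum_t\hat y_t^3\le\frac1{N^2}+\frac{3s_2}N+s_3 .
$$
Put $e=N^{-1}+s_2$. Since $s_3\le s_2\max_ty_t$, the variance is at most $e^2(2s_2+4\max_ty_t)$. The last expectation is at most $4e^2+e^{3/2}\max_ty_t/\sqrt{s_2}$. Hence, in probability as $c,N\to\infty$,
$$
\frac{\sum_t\hat y_t^2}{N^{-1}+\kappa/c}\to1,\qquad\frac{\max_t\hat y_t^2}{N^{-1}+\kappa/c}\to0 .
$$
Theorem 4 now applies to $(\hat p_1-\hat p_2)/(N_1^{-1}+N_2^{-1}+2\kappa/c)^{1/2}$. □

### A.6 Proof of Theorem 6

Write $\tilde p_i=\sum_ty_{i,t}\delta_{Z_{i,t}}$. Generate each observation from population $i$ by selecting a table according to $(y_{i,t})_t$, independently of the root and the dishes, and recording its dish.

Condition on all table weights, on the selected tables and on their dishes. The root is then a Dirichlet process with parameter $c_0P_0+\sum_j\ell_j\delta_{X_j^*}$, where $\ell_j$ counts the distinct selected tables that serve $X_j^*$. Thus $\tilde p_0^\circ\sim\mathscr D(c_0P_0)$, independently of $(\tilde p_0(\{X_j^*\}))_{j\le k}$.

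Next reveal these $k$ masses and, for each unselected table, which of the sets $\{X_1^*\},\dots,\{X_k^*\},\mathbb X^\circ$ contains its dish. The law of this classification depends on the root only through the revealed masses. Given the $\sigma$-field $\mathscr H$ generated by everything revealed so far, $\tilde p_0^\circ$ still has law $\mathscr D(c_0P_0)$, and the dishes in $\mathbb X^\circ$ are i.i.d. from it.

The weights of the corresponding tables are $\mathscr H$-measurable. Their sum in each population is positive, since there are infinitely many tables. As $\mathscr G\subset\mathscr H$, the first assertion follows. Let $1/W_i$ be the largest ratio of $\tilde p_i^\circ$ to $\tilde p_0^\circ$. By Theorem 1, $W_i\sim\mathrm{Beta}(1,c_0)$ given $\mathscr H$, which proves the formula. □

### A.7 Proof of Theorem 7

That (ii) implies (i) follows from Theorem 1 by conditioning on $c_0$. Assume (i). Comparison with a single table gives
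$$
\mathbb P[\eta_{\boldsymbol w}\ge0]=\mathbb P\big[\tilde p_0(\{Z_1\})\ge|\boldsymbol w|\big],\qquad\boldsymbol w\in[0,\infty)^k,\ k\ge1. \tag{14}
$$
Split the left side according to the partition $\pi$ of $\{1,\dots,k\}$ induced by ties among $Z_1,\dots,Z_k$. With $w_C=\sum_{t\in C}w_t$, it equals
$$
\sum_\pi\mathbb E\sum_{(j_C)\ \rm distinct}\ \prod_{C\in\pi}\beta_{j_C}^{\#C}\,\mathbb 1\{w_C\le\beta_{j_C}\}.
$$

Let $\lambda_0=\delta_0$, and let $\lambda_m(\mathrm dw)=w^{m-1}\mathrm dw/(m-1)!$ for $m\ge1$. Then $\lambda_m*\lambda_{m'}=\lambda_{m+m'}$ and $\lambda_m([0,b])=b^m/m!$. For a vector $\boldsymbol m$ of $k$ non-negative integers, integrate (14) against $\lambda_{m_1}\otimes\dots\otimes\lambda_{m_k}$. If $\Phi$ is the exchangeable partition probability function (EPPF) of $\tilde p_0$ and $m_C=\sum_{t\in C}m_t$, the result is
$$
\sum_\pi\frac{\Phi\big((m_C+\#C)_{C\in\pi}\big)}{\prod_{C\in\pi}m_C!}=\frac{\Phi(|\boldsymbol m|+1)}{|\boldsymbol m|!}. \tag{15}
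$$

Put $n=|\boldsymbol m|+k$ and
$$
S_j(\boldsymbol m)=\sum_{\pi:\,\#\pi=j}\ \prod_{C\in\pi}\frac{(m_C+\#C-1)!}{m_C!}.
$$
By Theorem 1, identity (15) holds for each Dirichlet EPPF, that is, for $\Phi(n_1,\dots,n_j)=c_0^j\prod_i(n_i-1)!/(c_0)_{n_1+\dots+n_j}$, where $(c_0)_n$ is the ascending factorial. Therefore
$$
\sum_{j=1}^kS_j(\boldsymbol m)\,c_0^j=\frac{c_0\,(c_0)_n}{(c_0)_{n-k+1}}\qquad\text{for all }c_0>0 .
$$
It follows that $S_j(\boldsymbol m)$ depends only on $(j,n,k)$.

Return to the given root. We show by induction on $k$ that
$$
\Phi(n_1,\dots,n_k)=V_{n,k}\prod_{i=1}^k(n_i-1)!,\qquad n=\sum_in_i, \tag{16}
$$
for some numbers $V_{n,k}$. For $k=1$ this defines $V_{n,1}$. For $k\ge2$ take $m_i=n_i-1$ in (15) and isolate the partition into singletons:
$$
\frac{\Phi(n_1,\dots,n_k)}{\prod_i(n_i-1)!}=V_{n-k+1,1}-\sum_{j<k}V_{n,j}\,S_j(\boldsymbol m).
$$
The right side depends only on $(n,k)$, as required.

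By Gnedin and Pitman [12, Theorem 12], every EPPF of the form (16) is a mixture of Dirichlet EPPFs over $c_0\in[0,\infty]$. The endpoints stand for the one-block partition and the partition into singletons, and our assumptions on the weights exclude both. The EPPF and $P_0$ determine the law of a species sampling process, so (ii) holds.

Under (ii), the mixing variable is almost surely
$$
\lim_{\varepsilon\downarrow0}\frac{\#\{j:\beta_j>\varepsilon\}}{\log(1/\varepsilon)},
$$
by the strong law for the Poisson process of gamma jumps. This limit is unchanged by rescaling the weights or deleting finitely many of them. For an NRMI it thus depends only on the unnormalized jumps below an arbitrarily small level. It is constant by Kolmogorov's zero–one law. □

### A.8 Proof of Theorem 8

Let $\mathscr C$ be the class of bounded measurable $G\ge0$ that vanish outside the sub-probability measures. We prove that, for every finite $\boldsymbol w$,
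$$
\mathbb E\,G(\eta_{\boldsymbol w})\le\mathbb E\,G(\eta_{(|\boldsymbol w|)}),\qquad G\in\mathscr C. \tag{17}
$$
The theorem follows by taking $G$ to be the indicator of the sub-probability measures, conditioning on $\boldsymbol y$, and letting the number of tables increase.

In both cases $\tilde p_0$ normalizes a measure whose law has a density $\gamma(\mu(\mathbb X))$ with respect to the law of a completely random measure $\mu$ with log-convex $h$. For an NRMI $\gamma\equiv1$. For the Pitman–Yor process $\gamma(T)\propto T^{-\theta_0}$ and $h(s)\propto s^{-\sigma_0}$.

First take $n=2$ and fix $v=w_1+w_2$. The contribution of $\{Z_1=Z_2\}$ to $\mathbb EG(\eta_{\boldsymbol w})$ depends only on $v$. By the bivariate Mecke formula [14, Theorem 4.4], the contribution of $\{Z_1\ne Z_2\}$ is
$$
c_0^2\,\mathbb E\int\frac{\gamma(T)}{T^2}\,h(s_1)h(s_2)\,G\Big(\frac{\mu+r_1\delta_{x_1}+r_2\delta_{x_2}}T\Big)\,\mathrm ds_1\,\mathrm ds_2\,P_0(\mathrm dx_1)P_0(\mathrm dx_2),
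$$
where $T=\mu(\mathbb X)+s_1+s_2$ and $r_i=s_i-Tw_i$. The integrand vanishes unless $r_1,r_2\ge0$.

Use $S=s_1+s_2$ and $r_1$ as the variables of integration. Then $T$, $r_2=S-Tv-r_1$ and the domain $0\le r_1\le S-Tv$ do not involve $w_1$. The only factor that does is
$$
h(r_1+Tw_1)\,h\big(r_2+T(v-w_1)\big),
$$
which is log-convex, hence convex, in $w_1$. So $w_1\mapsto\mathbb EG(\eta_{(w_1,v-w_1)})$ is convex on $[0,v]$. It equals $\mathbb EG(\eta_{(v)})$ at both endpoints, which gives (17) for $n=2$.

For $n\ge3$ put $s=|\boldsymbol w'|$. Define $G'(\eta)=\int G(\eta-w_n\delta_x)\eta(\mathrm dx)$ for sub-probability measures $\eta$, and $G'(\eta)=0$ otherwise. Then $G'\in\mathscr C$, and the first term of (9) is $\mathbb EG'(\eta_{\boldsymbol w'})$. The induction hypothesis and a second use of (9) give
$$
\mathbb EG(\eta_{\boldsymbol w})\le\mathbb EG'(\eta_{(s)})+s\,\mathbb EG(\eta_{(s+w_n)})=\mathbb EG(\eta_{(s,w_n)}).
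$$
The case $n=2$ concludes the proof. □

### A.9 Proof of Theorem 9

Let $J_j$ be the jumps of the unnormalized root. Put $\lambda=c/\sum_jJ_j$ and $t_j=\lambda J_j$. Given these jumps, the unnormalized masses $\xi_j$ of the population are independent. Each $\xi_j$ is distributed as $\xi(t_j)$, where $\xi$ is the driftless subordinator with Lévy density $\rho$. Clearly $M<\infty$ if and only if $\sup_j\xi_j/t_j<\infty$.

Suppose $I<\infty$ and let $r=1+\int_0^1s\rho(s)\mathrm ds$. For $t\le1$, bound the probability of a jump larger than $t$ by the expected number of such jumps, and apply Chebyshev's inequality to the sum of the other jumps. This gives
$$
\mathbb P[\xi(t)>rt]\le t\bar\rho(t)+\frac1t\int_0^ts^2\rho(s)\,\mathrm ds
=t\int_0^\infty\min\Big(1,\frac{s^2}{t^2}\Big)\rho(s)\,\mathrm ds=:\varphi(t).
$$
Since $h$ is non-increasing,
$$
\int_0^1\frac{h(t)}{t^2}\int_0^ts^2\rho(s)\,\mathrm ds\,\mathrm dt\le\int_0^1s\,h(s)\rho(s)\,\mathrm ds\le\int_0^1\rho(s)\int_0^sh(t)\,\mathrm dt\,\mathrm ds\le I .
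$$
Hence $\int_0^1\varphi(t)\rho_0(t)\mathrm dt\le2I$, and $\sum_j\varphi(J_j)<\infty$ almost surely. As $\varphi(\lambda t)\le\max(\lambda,1/\lambda)\varphi(t)$, also $\sum_j\varphi(t_j)<\infty$. By the Borel–Cantelli lemma, $\xi_j\le rt_j$ for all but finitely many $j$.

Suppose $I=\infty$. For each integer $K\ge1$, the function $t\bar\rho(Kt)$ is bounded on $(0,1]$, and
$$
\int_0^1t\bar\rho(Kt)\rho_0(t)\,\mathrm dt=\frac1K\int_0^Kh(s/K)\,\bar\rho(s)\,\mathrm ds\ge\frac IK=\infty .
$$
So almost surely $\sum_jJ_j\bar\rho(KJ_j)=\infty$ for every $K$. Taking $K\ge r\lambda$ shows that $\sum_jt_j\bar\rho(rt_j)=\infty$ for every $r>0$. Since $\mathbb P[\xi(t)>rt]\ge1-\mathrm e^{-t\bar\rho(rt)}$, the second Borel–Cantelli lemma gives $M=\infty$ almost surely.

The law of a hierarchical Pitman–Yor pair is equivalent to that of the hierarchical stable pair with the same discounts, because the tilting densities are positive. For the stable pair, $I$ is a positive multiple of $\int_0^1s^{-\sigma_0-\sigma}\mathrm ds$. This proves the last assertion. □
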